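# History-Optimal Policies for All of Linear Temporal Logic: Construction and the Exact Order of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is optimal over histories if it maximizes the robustness score of a specification after every prefix, including prefixes it would not have produced. So, Sharpless, Herbert and Fan proposed such policies for a fragment of linear temporal logic (LTL), for undisturbed systems with finite-valued predicates. We construct them for every LTL formula $\psi$ under adversarial disturbances, and determine how much memory they need. If the predicates take at most $K$ nonzero magnitudes, the worst-case number of memory states is $\Theta(K^{d(\psi)})$, where $d(\psi)$ is a computable integer. For arbitrary predicates with values in $[-1,1]$, $\epsilon$-optimality takes $\Theta(\epsilon^{-d(\psi)})$ states. The largest $d(\psi)$ over formulas with $n$ temporal operators is $\Theta(2^n)$. The lower bounds use a disturbance and action-dependent predicates. We remove both features, for controllers that read only states, under a condition met by nested Until and the usual conjunctions of reach, avoid and recurrence tasks.

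## I. Introduction and Related Work

The robustness score of a temporal logic formula is built from maxima and minima over time [14], so the best action generally depends on the past. For two-objective tasks, Sharpless et al. [2] handle this by augmenting the state. Value decompositions are known for larger classes of formulas [3], and for two-objective tasks with an adversary [4].

So, Sharpless, Herbert and Fan [1] ask for a policy that is optimal after *every* history. Their main theorem [1, Thm. 8] concerns undisturbed systems, finite-valued predicates, and a fragment $\mathcal S$ of LTL that restricts conjunction and nesting under Globally. They leave larger fragments and games open, and they do not determine how much of the history a policy must keep.

The closest result for games is due to Nayak, Neider and Zimmermann [5], for a five-valued logic; see also [6]. They run one parity automaton per truth value and play a winning strategy for the best value that can still be enforced. We borrow this rule. Their method carries over to finite-valued robustness, but its memory is exponential in the number of values.

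Splitting a many-valued specification by thresholds is standard [7], [8], and the memory needed to *evaluate* such a specification is studied in [9], [10]. Relating the memory of a strategy to the ordering of prefixes and their residual languages is the approach of [11], [12]. General characterizations of the memory needed from an initial position appear in [13]. To our knowledge, none of these works determines how the memory of a history-optimal policy grows with the number of predicate values.

Our starting point is that a policy does not need to know the score. It only needs to rank the possible futures. At some thresholds the past has already settled success or failure, and we may replace the past at those thresholds by a more convenient one. After this replacement at most $d(\psi)$ numbers remain, and in the worst case all of them are needed.

**We prove the following.**

1. For every LTL formula and every disturbed system with at most $K$ nonzero predicate magnitudes, some history-optimal policy has $O(K^{d(\psi)})$ memory states (Thm. 1).
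2. This order is exact for each formula when predicates may depend on actions (Thms. 2 and 3). Prop. 1 gives lower bounds in the narrower model of [1], and Thm. 4 bounds $d(\psi)$.
3. For bounded real predicates, the corresponding order for $\epsilon$-optimality is $\epsilon^{-d(\psi)}$ (Thm. 5). Without disturbance, a clock, a finite mode and $d(\psi)+2$ stored numbers give exact optimality whenever it is achievable (Prop. 2).

## II. Preliminaries

### A. Problem Setting and Notation

A *system* has dynamics $x_{t+1}=f(x_t,a_t,b_t)$. The state, action and disturbance lie in arbitrary nonempty sets $\mathcal X,\mathcal A,\mathcal B$. The system is *undisturbed* if $|\mathcal B|=1$. Each atom $p$ of a finite set $P$ has a bounded predicate $p:\mathcal X\times\mathcal A\to\mathbb R$, and together these form the *label* $\lambda(x,a)\in\mathbb R^P$. The model of [1] is the undisturbed case with predicates that depend only on $x$.

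Formulas are built from $\top$ and atoms using $\neg,\wedge,\vee,\mathsf X,\mathsf U$, with $\mathsf F\varphi=\top\,\mathsf U\,\varphi$ and $\mathsf G\varphi=\neg\mathsf F\neg\varphi$. On a word $w\in(\mathbb R^P)^\omega$, set $\rho_\top=\infty$ and $\rho_p(w)=w_0(p)$. The connectives $\neg,\wedge,\vee$ act as $-,\min,\max$, and

$$\rho_{\mathsf X\varphi}(w)=\rho_\varphi(w_{1:\infty}),\qquad \rho_{\varphi\mathsf U\varphi'}(w)=\sup_{t\ge0}\min\Big\{\rho_{\varphi'}(w_{t:\infty}),\ \min_{j<t}\rho_\varphi(w_{j:\infty})\Big\}.$$

We fix a formula $\psi$ and write $\rho=\rho_\psi$. Constants in asymptotic bounds in $K$ or $\epsilon$ depend on $\psi$ only.

**Lemma 1.**

(i) Let $w$ have finitely many distinct letters. Then $|\rho(w)|$ is $\infty$ or the magnitude of an entry of $w$. Moreover, $\rho(g(w))=g(\rho(w))$ for every odd nondecreasing $g:\mathbb R\to\mathbb R$, applied entrywise and extended by $g(\pm\infty)=\pm\infty$.

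(ii) For bounded words, $\rho(w)\le\rho(w')+\|w-w'\|_\infty$.

*Proof.* Use induction on the formula. In (i), each supremum ranges over a finite set, and $g$ commutes with negation and with finite maxima and minima. In (ii), every operation used is 1-Lipschitz. ∎

By (ii), a score that is infinite on one bounded word is constant on all of them. Every policy is then optimal, so we set such formulas aside.

### B. Optimal Control with Finite Memory

A *history* is a sequence $h=(x_0,a_0,\dots,a_{t-1},x_t)$. Its label word is $\lambda(x_0,a_0)\cdots\lambda(x_{t-1},a_{t-1})$. As in [1], histories need not obey the dynamics, although those in our lower bounds do.

A *policy* $\pi$ maps histories to actions. Let $J^\pi(h)$ be the infimum, over disturbance sequences, of the score of the whole trajectory obtained by following $\pi$ after $h$. Put $\mathbf V^*(h)=\sup_\pi J^\pi(h)$.

**Definition 1.** A policy is *$\epsilon$-optimal* if $J^\pi(h)\ge\mathbf V^*(h)-\epsilon$ for all histories $h$. It is *optimal* if this holds with $\epsilon=0$.

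In the model of [1], this is the notion of optimality used there.

**Definition 2.** A *controller* with memory set $M$ is a policy of the form
$$a_t=\alpha(m_t,x_t),\qquad m_{t+1}=\mu(m_t,x_t,a_t),$$
with $m_0\in M$ fixed. Along a history, the update uses the actions actually applied. The controller *reads only states* if $\mu$ ignores $a_t$.

The maps $\alpha,\mu$ may depend on the system in any way. We count only the run-time memory $|M|$, and impose no measurability or computability conditions.

**Definition 3.** A system has *$K$ levels*, for $K\ge1$, if its predicates together take at most $K$ distinct nonzero absolute values. Let $\mathrm{Mem}_\psi(K)$ be the least number of memory states that suffices for an optimal controller in every system with $K$ levels.

Having $K$ levels for some $K$ is Assumption 1 of [1]. By Lemma 1(i), an odd strictly increasing rescaling preserves optimal policies. We may therefore take labels in $\Sigma=\{-K,\dots,K\}^P$ and scores in $\{-K,\dots,K\}$.

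We use two classical results.

* **(F1)** Every LTL formula of size $m$ has an equivalent deterministic parity automaton with $2^{2^{O(m)}}$ states, which can be computed [15].
* **(F2)** In a parity game with finitely many priorities on an arbitrary graph, a player has one positional strategy that wins from all of that player's winning positions [16].

## III. Constructing an Optimal Policy for an Arbitrary Formula

Combining optimal policies for subformulas is delicate even inside $\mathcal S$.

**Counterexample 1.** Let $\psi=\mathsf Gp\vee\mathsf Gq$, and write labels as $(p,q)$. State $x$ has label $(2,1)$ and may stay or move to $x'$. State $x'$ has label $(0,1)$ and leads to $x''$. State $x''$ has label $(2,1)$ and offers a choice between absorbing states labelled $(2,0)$ and $(0,1)$.

The disjunction rule of [1] commits to the disjunct with the larger value at the initial state, here $\mathsf Gp$. After the history $x,x',x''$ it moves to $(2,0)$ and scores $0$. The other move scores $1$.

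That rule, as stated, is therefore not optimal over histories. We use no result of [1] below, and work with what remains of the whole task at each threshold.

### A. Cuts and Residuals

Let $\Gamma=\{-1,0,1\}^P$. For $k>0$, the *cut* $w^k$ of a word $w$ replaces each entry of magnitude at least $k$ by its sign, and every other entry by $0$.

For words over $\Gamma$ of equal length, write $u\sqsupseteq u'$ if $u'$ arises from $u$ by setting some entries to $0$. The cuts of a word over $\Sigma$ form a chain $w^1\sqsupseteq\dots\sqsupseteq w^K$. Conversely, any chain $u_1\sqsupseteq\dots\sqsupseteq u_K$ is the chain of cuts of the entrywise sum $u_1+\dots+u_K$.

For a sign $s\in\{+,-\}$, let $L^s=\{\gamma\in\Gamma^\omega: s\rho(\gamma)\ge1\}$.

**Lemma 2.** If $w$ has finitely many distinct letters and $k>0$, then
$$s\rho(w)\ge k\iff w^k\in L^s. \tag{1}$$
The languages $L^+$ and $L^-$ are disjoint, upward closed under $\sqsupseteq$, and definable in Boolean LTL over $\Gamma$.

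*Proof.* The equivalence (1) is Lemma 1(i) applied to the cut map. Disjointness is immediate.

Suppose $\gamma\sqsupseteq\gamma'\in L^s$. The word $w=\gamma+\gamma'$ has $w^1=\gamma$ and $w^2=\gamma'$. By (1), $s\rho(w)\ge2\ge1$, so $\gamma\in L^s$.

Finally, the conditions $\rho_\varphi\ge1$ and $\rho_\varphi\ge0$ on $\Gamma^\omega$ are LTL-definable by simultaneous induction on $\varphi$. Negation turns each into the complement of the other, and the remaining operators have their Boolean meaning. ∎

By (F1), fix deterministic parity automata for $L^+$ and $\Gamma^\omega\setminus L^-$. Let $Z$ be the disjoint union of their state sets and $N=|Z|$. Write $\delta$ for the transition function and $L(z)$ for the language accepted from $z$.

For $u\in\Gamma^*$, define the *residuals*
$$R^s(u)=u^{-1}L^s=\{\gamma:u\gamma\in L^s\},\qquad R(u)=(R^+(u),R^-(u)).$$
There are at most $N^2$ pairs $R(u)$. Lemma 2 gives three properties.

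* **(R1)** $R^+(u)$ and $R^-(u)$ are disjoint.
* **(R2)** If $u\sqsupseteq u'$, then $R^s(u)\supseteq R^s(u')$.
* **(R3)** If $R^s(u)$ contains the zero word, then $R^s(u)=\Gamma^\omega$.

Call a set of infinite words *proper* if neither it nor its complement is empty.

**Definition 4.** The pairs $R(u)$ and $R(u')$ *clash* if, for some sign $s$, the sets $R^s(u)$ and $R^s(u')$ are proper and different. The *memory degree* $d=d(\psi)$ is the largest integer for which there is a chain of finite words
$$u_0\sqsupseteq u_1\sqsupseteq\dots\sqsupseteq u_d$$
such that $R(u_{i-1})$ and $R(u_i)$ clash for $i=1,\dots,d$. We call such a chain a *witness*.

The degree is finite by (R2), since there are finitely many residuals. It depends on neither $K$ nor the system.

### B. Compressing the History

The *profile* of $w\in\Sigma^*$ is $S(w)=(R(w^1),\dots,R(w^K))$. We write $S_k=(S_k^+,S_k^-)$ for the entries of a profile $S$. For a letter $\sigma\in\Sigma$, define $S\sigma$ by $(S\sigma)^s_k=(\sigma^k)^{-1}S^s_k$. Then $S(w)\sigma=S(w\sigma)$, so $S\sigma$ is again a profile.

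An index $k<K$ is a *change point* if $S_k\ne S_{k+1}$, and a *clash point* if these two pairs clash. A profile is *reduced* if all its change points are clash points.

**Lemma 3.** Every profile $S$ has at most $d$ clash points. There is a reduced profile $\mathrm{red}(S)$ whose change points are the clash points of $S$, such that
$$S_k^s\text{ proper}\ \Longrightarrow\ \mathrm{red}(S)^s_k=S^s_k. \tag{2}$$
There are at most $N^{2d+2}K^d$ reduced profiles.

*Proof.* Let $S=S(w)$. Split $\{1,\dots,K\}$ into intervals by cutting after each clash point, and fix one interval $I$.

By (R2), the sets $S^s_k$ decrease in $k$, so the indices at which they are proper are consecutive. No clash occurs inside $I$. Hence, for each sign $s$, all proper sets $S^s_k$ with $k\in I$ are equal.

Call $s$ *active* if $S_k^s$ is proper for some $k\in I$. We claim there is one index $k_I\in I$ at which the sets of all active signs are proper. This is clear if at most one sign is active. If both are, take $k_I=\min I$. Both $S^+_{k_I}$ and $S^-_{k_I}$ contain proper sets, so both are nonempty. By (R1), neither is $\Gamma^\omega$.

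For $k\in I$, put $u_k=w^{k_I}$. Doing so for all intervals gives a chain $u_1\sqsupseteq\dots\sqsupseteq u_K$. Thus $\mathrm{red}(S)=(R(u_k))_k$ is the profile of the word $\sum_k u_k$. It satisfies (2) and is constant on each interval. By (2), it still clashes at every boundary between intervals, so it is reduced.

The words $w^{k_I}$ form a chain with a clash at every step, so there are at most $d+1$ intervals. A reduced profile is therefore specified by $d$ indices in $\{1,\dots,K\}$, padding with $K$ if necessary, and $d+1$ residual pairs. ∎

We next recover the superlevel sets of the score from a profile. For $v\in\{1-K,\dots,K\}$, put
$$\big(\kappa(v),\,T_v(S)\big)=\begin{cases}(v,\ S^+_v),&v\ge1,\\ (1-v,\ \Gamma^\omega\setminus S^-_{1-v}),&v\le0,\end{cases}$$
and let $W_v(S)=\{y\in\Sigma^\omega: y^{\kappa(v)}\in T_v(S)\}$. Each $T_v(S)$ equals $L(z)$ for some $z\in Z$. Cutting maps $\Sigma^\omega$ onto $\Gamma^\omega$, so $W_v(S)$ is proper exactly when $T_v(S)$ is.

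Since scores are integers, (1) gives
$$W_v(S(w))=\{y:\rho(wy)\ge v\}. \tag{3}$$
By (2) and (3), every profile has the following properties.

* **(W1)** $W_v(S)\supseteq W_{v'}(S)$ whenever $v\le v'$.
* **(W2)** $W_v(S\sigma)=\sigma^{-1}W_v(S)$.
* **(W3)** If $W_v(S)$ is proper, replacing $S$ by $\mathrm{red}(S)$ changes neither $W_v$ nor $T_v$.

### C. The Policy

A set $W\subseteq\Sigma^\omega$ is *enforceable from $x$* if some policy started at $x$ produces a label word in $W$ under every disturbance sequence.

For $k\in\{1,\dots,K\}$, consider the following parity game $\mathcal G_k$ on $\mathcal X\times Z$. At $(x,z)$ the controller picks $a$. The opponent then picks $x'\in f(x,a,\mathcal B)$, and play moves to $(x',\delta(z,\lambda(x,a)^k))$. Priorities are those of the automata.

The position $(x,z)$ is winning exactly when $\{y:y^k\in L(z)\}$ is enforceable from $x$. By (F2), choose $\alpha_k:\mathcal X\times Z\to\mathcal A$ that wins from all winning positions. Every successor of a winning position under $\alpha_k$ is again winning.

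**Definition 5.** The controller $\pi_\psi$ stores a reduced profile $S$ and one automaton state $z$. Initially, $S$ is the constant profile of the empty word and $z$ is arbitrary. At state $x$ it proceeds as follows.

1. Let $v$ be the largest level such that $W_v(S)$ is enforceable from $x$. If there is none, let $v=1-K$.
2. If $L(z)=T_v(S)$, let $\hat z=z$. Otherwise let $\hat z$ be a fixed state with language $T_v(S)$.
3. Output $\alpha_{\kappa(v)}(x,\hat z)$.
4. With $a$ the applied action and $\sigma=\lambda(x,a)$, store $\mathrm{red}(S\sigma)$ and $\delta(\hat z,\sigma^{\kappa(v)})$.

The single state $z$ tracks progress for whichever level is being pursued. The proof below shows that, unless the optimal score is already secured, Step 2 resets it only finitely often. This prevents the controller from postponing the task forever.

**Theorem 1.** In every system with $K$ levels, $\pi_\psi$ is optimal and has at most $N^{2d+3}K^d$ memory states. If the predicates depend only on the state, it reads only states.

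*Proof.* The count follows from Lemma 3, and the last claim from Step 4.

Fix a history $h$ with $t_0$ actions and continue it by $\pi_\psi$ under any disturbance sequence. Let $\sigma_t$ be the label at time $t$, and $w_t=\sigma_0\cdots\sigma_{t-1}$. Let $S^{(t)},z_t,v_t,\hat z_t$ be the quantities of Definition 5 at time $t$.

*The stored profile is correct wherever the outcome is open.* We claim that for all $t$ and $v$,
$$W_v(S(w_t))\text{ proper}\ \Longrightarrow\ W_v(S^{(t)})=W_v(S(w_t)). \tag{4}$$
This holds at $t=0$. If $W_v(S(w_{t+1}))$ is proper, then so is $W_v(S(w_t))$, by (W2). Induction and (W2) give $W_v(S^{(t)}\sigma_t)=W_v(S(w_{t+1}))$, and (W3) gives (4) at $t+1$.

Let $v^*=\mathbf V^*(h)$. We must show that the trajectory scores at least $v^*$, so we may assume $v^*>-K$. Put $Y_t=W_{v^*}(S(w_t))$. If $Y_t=\Sigma^\omega$ for some $t\ge t_0$, we are done by (3). Assume this never happens.

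*The pursued level never drops.* We show by induction on $t\ge t_0$ that
$$W_{v^*}(S^{(t)})=Y_t,\quad\text{and }Y_t\text{ is enforceable from }x_t. \tag{5}$$
Scores lie in a finite set, so some policy attains $\mathbf V^*(h)$. Hence $Y_{t_0}$ is enforceable. In particular it is nonempty, and so proper. Now (4) gives (5) at $t_0$.

Assume (5) at $t$. Then $v_t\ge v^*$, and $(x_t,\hat z_t)$ is winning in $\mathcal G_{\kappa(v_t)}$. Its successor $(x_{t+1},z_{t+1})$ is also winning, and $L(z_{t+1})=T_{v_t}(S^{(t)}\sigma_t)$. Thus $W_{v_t}(S^{(t)}\sigma_t)$ is enforceable from $x_{t+1}$. By (W1) and (W2),
$$\emptyset\ne W_{v_t}(S^{(t)}\sigma_t)\subseteq W_{v^*}(S^{(t)}\sigma_t)=Y_{t+1}\ne\Sigma^\omega .$$
Both level sets are therefore proper, and by (W3) both survive the reduction. This proves (5) at $t+1$. It also shows that
$$v_{t+1}\ge v_t,\qquad L(z_{t+1})=T_{v_t}(S^{(t+1)}). \tag{6}$$

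*The task is completed.* By (6), $v_t$ equals a constant $\bar v\ge v^*$ from some time $t_1\ge t_0$ on. By (6) again, $\hat z_t=z_t$ for all $t>t_1$. Hence $(x_t,\hat z_t)_{t\ge t_1}$ is a play of $\mathcal G_{\kappa(\bar v)}$ that starts at a winning position and follows $\alpha_{\kappa(\bar v)}$. This play is won, so
$$\sigma_{t_1}\sigma_{t_1+1}\cdots\in W_{\bar v}(S^{(t_1)})\subseteq W_{v^*}(S^{(t_1)})=Y_{t_1}.$$
By (3), the trajectory scores at least $v^*$. ∎

**Remark 1 (State augmentation).** A change point of $S\sigma$ is a change point of $S$ or the magnitude of an entry of $\sigma$. Reduction adds no change points. Thus $\pi_\psi$ augments the state with at most $d$ previously observed magnitudes and a mode from a finite set that depends only on $\psi$. For a finite system, it is obtained by solving the $K$ games $\mathcal G_k$.

## IV. A Matching Lower Bound

We now place the clashes of a witness at different thresholds. Any two of the resulting histories rank some pair of futures in opposite orders.

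**Theorem 2.** For every $\psi$ and $K$, there is a finite system with $K$ levels in which every optimal controller has at least $\binom{\lceil K/2\rceil}{d}$ memory states.

*Proof.* We may assume that the binomial coefficient is at least $2$. Then $d\ge1$. Let $u_0\sqsupseteq\dots\sqsupseteq u_d$ be a witness, and let $\ell\ge1$ be the length of its words.

Let $\mathcal T$ be the set of tuples $\theta=(\theta_1<\dots<\theta_d)$ of odd integers in $[1,K]$. For $\theta\in\mathcal T$, let $w_\theta\in\Sigma^\ell$ be the word with cuts
$$w_\theta^k=u_{|\{j\,:\,\theta_j<k\}|},\qquad k=1,\dots,K.$$

*Opposite preferences.* Take $\theta\ne\theta'$, named so that $\theta_i<\theta'_i$ for some $i$. Put $k=\theta_i+1$ and $k'=\theta_i'$. Since $\theta_i$ and $\theta_i'$ are odd, $k<k'\le K$. Also $w_\theta^k=u_i$ and $w_{\theta'}^{k'}=u_{i-1}$.

By the clash and (R2), there is a sign $s$ with
$$\emptyset\ne R^s(u_i)\subsetneq R^s(u_{i-1})\ne\Gamma^\omega .$$
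Choose $\beta\in R^s(u_i)$ and $\gamma\in R^s(u_{i-1})\setminus R^s(u_i)$. Both sets are nonempty and $\omega$-regular, so both words can be taken ultimately periodic. Let $y=k\beta$ and $y'=k'\gamma$, multiplying entrywise.

The cuts of $y,y'$ at $k$ are $\beta,\gamma$. Their cuts at $k'$ are the zero word and $\gamma$. By (R3), the zero word is not in $R^s(u_{i-1})$. Hence (1) gives
$$s\rho(w_\theta y)\ge k>s\rho(w_\theta y'),\qquad s\rho(w_{\theta'}y')\ge k'>s\rho(w_{\theta'}y). \tag{7}$$
For either sign $s$, the two prefixes strictly prefer different members of $\{y,y'\}$.

*The system.* Let $\mathcal A=\Sigma$. The system first passes through a fixed sequence of $\ell$ states, at which the label equals the action. On leaving the last one, the disturbance selects a test state. There is one test state for each pair $\{\theta,\theta'\}$.

At that test state, one designated action commits the system to the label word $y$, starting with the current step. All other actions commit it to $y'$. Ultimate periodicity makes the system finite.

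Suppose the action sequences $w_\theta$ and $w_{\theta'}$ lead to the same memory state. The controller then acts identically at the test state for $\{\theta,\theta'\}$ after both histories. By (7), it is suboptimal after one of them. Hence $|M|\ge|\mathcal T|=\binom{\lceil K/2\rceil}{d}$. ∎

The argument adapts to the model of [1].

**Proposition 1.** Restrict to finite undisturbed systems with $K$ levels and state predicates, and to controllers that read only states. Optimality still requires $\Omega(K^{d-|P|})$ memory states in the worst case. If the words of some witness share their last letter, it requires at least $\binom{\lceil K/2\rceil}{d}$.

*Proof.* Let $\mathcal T'\subseteq\mathcal T$ be a largest subset whose words $w_\theta$ end in a common letter $\tau$. Then $|\mathcal T'|\ge|\mathcal T|/(2K+1)^{|P|}$, and $\mathcal T'=\mathcal T$ under the extra hypothesis. We may assume $|\mathcal T'|\ge2$, which forces $\ell\ge2$.

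Use $\ell-1$ layers of states, each containing one state per label in $\Sigma$. The action picks any state of the next layer and, after the last layer, any test state. Each test state has label $\tau$ and two successors, which generate $y$ and $y'$.

On the history spelling $w_\theta$, the memory at the test state depends only on $\theta$. The conclusion follows from (7) as before. ∎

Some extra hypothesis is needed in this model. The formula $(p\wedge\mathsf Xq)\vee\mathsf Xr$ has $d\ge1$, because of its residuals $q\vee r$ and $r$. With state predicates, however, only the first action matters and one memory state suffices.

## V. Optimal Policies for All of LTL

Theorems 1 and 2 together give the main result.

**Theorem 3 (Optimal policies and their memory).** For every LTL formula $\psi$, every system with $K$ levels has a finite-memory policy that is optimal over histories. Moreover,
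$$\binom{\lceil K/2\rceil}{d(\psi)}\ \le\ \mathrm{Mem}_\psi(K)\ \le\ N^{2d(\psi)+3}\,K^{d(\psi)},$$
where $N$ depends only on $\psi$. Hence $\mathrm{Mem}_\psi(K)=\Theta(K^{d(\psi)})$.

In particular, memory independent of $K$ suffices for all systems exactly when $d(\psi)=0$. The number of stored magnitudes in Remark 1 is also minimal, since $d-1$ magnitudes and a finite mode give only $O(K^{d-1})$ states.

### A. Computing and Bounding the Degree

Call a formula *positive* if it is built from atoms using $\wedge,\vee,\mathsf X,\mathsf U,\mathsf F,\mathsf G$. Its degree can be read from its ordinary Boolean language $L\subseteq(\{0,1\}^P)^\omega$.

**Lemma 4.** For positive $\psi$, the degree is the largest $j$ for which there are finite Boolean words $e_0\le\dots\le e_j$, of equal length and ordered entrywise, whose residuals $e_i^{-1}L$ are proper and distinct. If $L$ has no proper residual, the degree is $0$.

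*Proof.* Write $[\gamma\ge c]$ for the entrywise indicator. By induction on $\psi$, for $c\in\{0,1\}$ we have $\rho(\gamma)\ge c$ if and only if $[\gamma\ge c]\in L$. Thus $R^+(u)$ and the complement of $R^-(u)$ are the preimages of $[u\ge1]^{-1}L$ and $[u\ge0]^{-1}L$ under these two surjective indicator maps.

A witness gives the Boolean chain
$$[u_d\ge1]\le\dots\le[u_0\ge1]\le[u_0\ge0]\le\dots\le[u_d\ge0],$$
along which residuals increase. Its $d$ clashes give $d$ different strict increases between proper residuals. Conversely, $e_j\sqsupseteq\dots\sqsupseteq e_0$ is a chain over $\Gamma$ with a clash at every step. ∎

**Theorem 4.** The degree is computable. If $\psi$ has $n\ge1$ occurrences of temporal operators, then $d(\psi)\le2^{n+1}-4$. Some formula of size $O(n)$ with $n$ such occurrences has $d(\psi)\ge2^{n-1}-1$.

*Proof.* *Computability.* The order $\sqsupseteq$ is checked letter by letter. For each $j$, a finite graph search therefore finds all tuples of automaton states reached by chains of $j+1$ words. Emptiness, universality and equality of the languages $L(z)$ are decidable. So we can test whether $d\ge j$, and increase $j$ until the test fails.

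*Upper bound.* Let $\chi_j$ be the subformula at the $j$th temporal operator if that operator is $\mathsf U$, and its operand if it is $\mathsf X$. Let $\eta_j=\pm1$ record the parity of the number of negations above it.

Unroll $\varphi\mathsf U\varphi'\equiv\varphi'\vee(\varphi\wedge\mathsf X(\varphi\mathsf U\varphi'))$ along a prefix $u$. This writes $\rho(u\gamma)$ as a min-max expression in signed entries of $u$, the constants $\pm\infty$, and the $n$ numbers $\eta_j\rho_{\chi_j}(\gamma)$. The form of the expression depends only on $|u|$.

Membership of $\gamma$ in $R^s(u)$ is thus a Boolean function $\Phi^s_u$ of the $n$ bits $[s\eta_j\rho_{\chi_j}(\gamma)\ge1]$, and $u\sqsupseteq u'$ implies $\Phi^s_u\ge\Phi^s_{u'}$. A clash of sign $s$ is a strict decrease between nonconstant functions. A strict chain of nonconstant functions of $n$ bits has at most $2^n-1$ members. Each sign therefore contributes at most $2^n-2$ clashes.

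*Lower bound.* Take
$$\psi_n=\mathsf F\Big(r\wedge\bigwedge_{i=1}^{n-1}(p_i\vee\mathsf Fq_i)\Big).$$
List the nonempty subsets of $\{1,\dots,n-1\}$ as $I_1,\dots,I_D$ in order of nonincreasing size, where $D=2^{n-1}-1$.

For $0\le j\le D$, define a word $e_j$ of length $D$. At position $t\in\{1,\dots,D\}$, all $q_i$ are false, $p_i$ holds if and only if $i\notin I_t$, and $r$ holds if and only if $t\le j$. Then $e_0\le\dots\le e_D$, and the residual after $e_j$ is
$$\psi_n\vee\bigvee_{t\le j}\ \bigwedge_{i\in I_t}\mathsf Fq_i .$$
It contains the all-true word and omits the all-false word, so it is proper.

For $j\ge1$, consider the constant word whose true atoms are the $q_i$ with $i\in I_j$. It lies in the $j$th residual but in no earlier one, because no earlier $I_t$ is contained in $I_j$. Lemma 4 gives $d(\psi_n)\ge D$. ∎

## VI. Real-Valued Predicates

We now drop the assumption of finitely many values. Let $\mathrm{Mem}^\epsilon_\psi$ be the least number of memory states that suffices for an $\epsilon$-optimal controller in every system with predicates in $[-1,1]$.

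**Theorem 5.** For $0<\epsilon<1$ and $K=\lceil1/\epsilon\rceil$,
$$\mathrm{Mem}_\psi(K-1)\le\mathrm{Mem}^\epsilon_\psi\le\mathrm{Mem}_\psi(K).$$
Hence $\mathrm{Mem}_\psi^\epsilon=\Theta(\epsilon^{-d(\psi)})$ as $\epsilon\to0$.

*Proof.* Round each predicate to the nearest multiple of $1/K$. The rounded system has $K$ levels. By Lemma 1(ii), every score changes by at most $1/(2K)$, and so do $J^\pi$ and $\mathbf V^*$. An optimal controller for the rounded system is therefore $1/K$-optimal for the original one.

Conversely, rescale any system with $K-1$ levels so that its labels are multiples of $1/(K-1)$ in $[-1,1]$. Distinct scores then differ by more than $\epsilon$, so every $\epsilon$-optimal controller is optimal. ∎

Under disturbance, the tolerance cannot be removed, even if the value is attained at every history.

**Counterexample 2.** Let $\psi=\mathsf{FG}p$. For $j\ge1$, take states $A_j,B_j,C_j$ with $p(A_j)=p(B_j)=c_j=1-1/j$ and $p(C_j)=-1$. At $A_j$ the disturbance chooses between staying and moving to $B_j$. At $B_j$ the controller chooses between staying and moving to $C_j$. State $C_j$ leads to $A_{j+1}$.

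The value is $c_j$ at histories ending in $A_j$, and $c_{j+1}$ at histories ending in $B_j$ or $C_j$. Each is attained by some policy. An optimal policy can never stay at $B_j$ forever. If the disturbance always moves on, such a policy visits every $C_j$ and scores $-1<c_1$. So no policy is optimal over histories.

Without disturbance, attainment is the only obstacle. The proof uses the well-ordering argument familiar from the construction of uniform positional strategies.

**Proposition 2.** An undisturbed system with bounded real predicates has an optimal policy if and only if $\mathbf V^*(h)$ is attained at every history $h$. In that case, some optimal policy depends only on the time, the current state, and a recursively updated summary. The summary consists of at most $d+2$ observed magnitudes and a mode from a finite set depending only on $\psi$.

*Proof.* Necessity is immediate. For sufficiency, summarize a finite label word $w$ by the step function $k\mapsto R(w^k)$ on $(0,\infty)$. It is updated in the same way as a profile, and its jumps occur at magnitudes appearing in $w$.

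By Lemma 3, applied to the finite chain of cuts of $w$, at most $d$ jumps are clashes. At any other jump, some component ceases to be $\Gamma^\omega$ or becomes empty. There are at most two such jumps. Indeed, if one component ever equals $\Gamma^\omega$, then (R1) and (R2) force the other to be empty throughout.

The summary determines $\rho(wy)$ for every $y$ with finitely many distinct letters, by (1). By Lemma 1(ii), it does so for every bounded $y$.

A *plan* is a sequence $(x_j,a_j)_{j\ge j_0}$ that obeys the dynamics. Well-order the set of plans. Call a plan *good* at a history $h$ with $t$ actions if $j_0\le t$, its state at time $t$ is the last state of $h$, and following it after $h$ attains $\mathbf V^*(h)$. Good plans exist by attainment. Goodness depends only on the time, the state and the summary.

Play the current action of the least good plan. That plan stays good at the next history, and the value is unchanged. The least good plan therefore never increases, so it is eventually constant. The trajectory follows it from then on and attains the value. ∎

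## VII. Demonstrations

We compute the degree of four specifications, with all atoms distinct.

| | Specification | $d(\psi)$ |
|---|---|---|
| (a) | $\bigvee_{j=1}^m\mathsf Gq_j$ | $m-1$ |
| (b) | $q_1\mathsf U(q_2\mathsf U(\cdots(q_m\mathsf Ur)))$ | $m-1$ |
| (c) | $\mathsf Gq\wedge\bigwedge_{j=1}^m(q_j\mathsf Ur_j)\wedge\bigwedge_{i=1}^l\mathsf G(q_i'\mathsf Ur_i')$ | $m$ |
| (d) | $\mathsf G(q\vee\mathsf F(r_1\wedge\mathsf Fr_2))$ | $2$ |

Expanding each formula by one step gives its proper Boolean residuals.

* In (a), they are the nonempty sub-disjunctions.
* In (b), they are the $m$ nested Until subformulas.
* In (c), they arise by deleting any subset of the $m$ conjuncts $q_j\mathsf Ur_j$. Here we use $\mathsf G(q'\mathsf Ur')\equiv\mathsf G(q'\vee r')\wedge\mathsf{GF}r'$.
* In (d), they are $\psi\wedge\mathsf F(r_1\wedge\mathsf Fr_2)$, $\psi\wedge\mathsf Fr_2$ and $\psi$.

The longest strict inclusion chains have $m$, $m$, $m+1$ and $3$ members. Each is realized by increasing one-letter words. In (a) and (b), switch on $q_m,\dots,q_1$ in turn. In (c), keep all $q$-atoms true and switch on the $r_j$ in turn. In (d), use $\emptyset$, $\{r_1\}$ and $\{q,r_1\}$. Lemma 4 gives the table.

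Appending the letter with all $q$-atoms true and all $r$-atoms false changes none of these residuals. By Theorem 1 and Proposition 1, the order $K^{d(\psi)}$ is therefore exact for all four specifications in the model of [1] as well, for controllers that read only states.

Row (c) is the class of conjunctions treated in [1] by rewriting. Each one-time goal costs one stored magnitude, while recurrent goals affect only the constant factor. Row (d) is the formula that [1] gives as lying outside its fragment. It needs exactly two stored magnitudes.

## VIII. Conclusion

With finite-valued predicates, every LTL formula has a finite-memory policy that is optimal after every history, even under adversarial disturbances. Over systems with state-action predicates, the memory required has order exactly $K^{d(\psi)}$, and the same degree governs $\epsilon$-optimality for bounded real predicates. For state-only predicates, the exact order remains open when no witness has a common last letter. The computational complexity of $d(\psi)$ is also open.
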